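\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\epsilon}
\newcommand{\nFr}[1]{\|#1\|_{\mathrm{Fr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online matrix prediction with Lipschitz losses:\\
a doubly logarithmic price for non-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online matrix prediction with losses that are $G$-Lipschitz but need
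not be convex. For convex losses, Moridomi, Hatano and Takimoto obtained the
logarithm-free regret $O(G\sqrt{\beta\tau T})$ against $N\times N$ positive
semi-definite matrices with diagonal at most $\beta$ and trace at most $\tau$.
With i.i.d.\ data the same rate holds for all Lipschitz losses. We show that it
fails online, and that the missing factor is doubly logarithmic. For
$n\times m$ matrices of max-norm at most one, with $n\ge m\ln^5m$ and $T\ge4n$,
the minimax regret is
\[
 \Theta\Bigl(G\sqrt{nT\min\{\ln\ln m,\ \ln(T/n)\}}\Bigr).
\]
For the class of Moridomi et al., the extra factor is
$\Omega(\sqrt{\ln\ln(\tau/\beta)})$ at large horizons and is always
$O((\ln\ln N)^2)$. The lower bounds already hold for the absolute error of a
clipped prediction. The upper bounds improve exponentially on the logarithmic
factors given by sequential chaining and contraction.
\end{abstract}

\section{Introduction}

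Online matrix prediction describes recommendation as a repeated game. In each
of $T$ rounds a user--item pair arrives, the algorithm predicts the
corresponding entry of a matrix, and a loss function is revealed. The regret
compares the cumulative loss with that of the best matrix in a given class.

Hazan, Kale and Shalev-Shwartz~\cite{HKS} reduced many problems of this kind to
the class of $N\times N$ positive semi-definite matrices with diagonal entries
at most $\beta$ and trace at most $\tau$. For convex $G$-Lipschitz losses they
obtained regret $O(G\sqrt{\beta\tau T\ln N})$. Building on
Christiano~\cite{Chr}, Moridomi, Hatano and Takimoto~\cite{MHT} removed the
logarithm by means of the log-determinant regularizer. For the max-norm ball, a
logarithm-free bound by an inefficient algorithm goes back to~\cite{SST}.

All these results assume convexity, which is easily lost. Consider collaborative
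filtering with ratings $y\in\{0,1\}$, where a score $x\in[-1,1]$ is clipped to
the rating range before it is judged. The loss $|\max\{x,0\}-y|$ is
$1$-Lipschitz and not convex. With i.i.d.\ data this does not affect the rate,
by the contraction inequality~\cite{LT}. We ask whether the bound of~\cite{MHT}
extends in the same way.

The general theory of online learning leaves a logarithmic gap here. The
sequential contraction inequality of Rakhlin, Sridharan and Tewari~\cite{RST}
loses a factor $\ln^{3/2}T$. Block, Dagan and Rakhlin~\cite{BDR} remove this
loss for classes whose fat-shattering dimension at scale $\delta$ is
$O(\delta^{-p})$ with $p<2$. Our classes have the critical exponent $p=2$, and
their chaining bound still loses a logarithm. The recent paper~\cite{Con}
states that logarithmic factors in sequential contraction cannot be removed in
general. We know that paper only from its abstract, and we do not claim the
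failure of contraction as such to be new. Our subject is the size of the loss
for matrix classes, which turns out to be neither constant nor logarithmic.

Our contributions are the following.
\begin{enumerate}
\item We show that the bound of~\cite{MHT} does not extend to Lipschitz losses.
Every algorithm, whatever its running time, has regret
$\Omega(G\sqrt{\beta\tau T\ln\ln(\tau/\beta)})$ (Theorem~\ref{thm:lower}).

\item We determine the minimax regret for the $n\times m$ max-norm ball up to
a constant factor, for $n\ge m\ln^5m$ and all $T\ge4n$
(Theorem~\ref{thm:main}). For $T\ge n\ln m$ it is
$\Theta(G\sqrt{nT\ln\ln m})$.

\item We prove the upper bound $O(G\sqrt{\beta\tau T}(\ln\ln N)^2)$ for the
whole class of~\cite{MHT} (Theorem~\ref{thm:sdp}). It covers square matrices
and every $(\beta,\tau)$-decomposable class.
\end{enumerate}
In the last case we do not determine the exponent of the double logarithm. Our
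upper bounds concern the minimax value and do not give efficient algorithms.

\section{Problem setting}

\subsection{Notations}

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The identity
matrix is $I$, the standard basis vectors are $e_i$, and
$X\bullet Y=\Tr(X^\T Y)$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm
is $\nFr{\cdot}$, and $\|X\|_\infty=\max_{i,j}|X_{ij}|$. The singular values of
$X$ are $s_1(X)\ge s_2(X)\ge\cdots$, padded with zeros. The relative entropy is
$\KL$.

A \emph{path} is a sequence $z=(z_1,\dots,z_T)$ of index pairs
$z_t=(i_t,j_t)$. For a matrix $W$ we put
$W[z]=(W_{z_1},\dots,W_{z_T})\in\R^T$.

\subsection{Online matrix prediction with Lipschitz losses}

The problem is given by a compact set $\calW$ of matrices and a number $G>0$.
In round $t=1,\dots,T$, the algorithm
\begin{enumerate}
\item receives a pair $z_t$,
\item chooses a probability distribution on $\calW$,
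\item receives a $G$-Lipschitz function $\ell_t:\R\to\R$, and
\item draws $W_t$ from its distribution and pays $\ell_t((W_t)_{z_t})$.
\end{enumerate}
The regret is
$\sum_t\ell_t((W_t)_{z_t})-\min_{W\in\calW}\sum_t\ell_t(W_{z_t})$. We denote
the minimax expected regret by $\Val(T,\calW)$. The two classes of interest are
\begin{align*}
 \calK_N(\beta,\tau)&=\{X\in\R^{N\times N}:X\succeq0,\ \Tr(X)\le\tau,\
   X_{ii}\le\beta\text{ for all }i\},\\
 \calM_{n,m}&=\{UV^\T\in\R^{n\times m}:
   \text{all rows of $U$ and $V$ have norm at most }1\}.
\end{align*}
The first is the decision space of~\cite{HKS,MHT}. The second is the unit ball
of the max-norm~\cite{SS}, with $n$ users and $m$ items. Taking Gram matrices
shows that every matrix in $\beta\calM_{n,m}$ is an off-diagonal block of a
matrix in $\calK_{n+m}(\beta,\beta(n+m))$.

\section{Regret bounds by standard derivations}

We use two known theorems.

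\begin{theo}[Moridomi et al.~\cite{MHT}]\label{thm:MHT}
For each $T$ there is a deterministic online algorithm choosing
$X_t\in\calK_N(\beta,\tau)$ such that, for all symmetric loss matrices $L_t$
with $\sum_{i,j}|(L_t)_{ij}|\le1$ and all $X\in\calK_N(\beta,\tau)$,
\[
 \sum_{t=1}^TL_t\bullet(X_t-X)\le175\sqrt{\beta\tau T}.
\]
\end{theo}

Let $\eps_1,\dots,\eps_T$ be independent uniform signs. A \emph{tree} specifies
$z_t$ and a $1$-Lipschitz function $\ell_t$ as functions of
$\eps_1,\dots,\eps_{t-1}$. Put
\[
 \Rad(T,\calW)=\sup_{\text{trees}}\ \E\max_{W\in\calW}
   \sum_{t=1}^T\eps_t\ell_t(W_{z_t}).
\]

\begin{theo}[Rakhlin et al.~\cite{RST}]\label{thm:RST}
$\Val(T,\calW)\le2G\,\Rad(T,\calW)$.
\end{theo}

If the tree does not depend on the signs, contraction~\cite{LT} removes the
functions $\ell_t$. Theorem~\ref{thm:MHT} then bounds the expectation for
$\calK_N(\beta,\tau)$ by $175\sqrt{\beta\tau T}$, which gives the i.i.d.\ rate.

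For general trees one can use covering numbers. We derive them from the regret
bound, by an argument of Zhang~\cite{Zha}.

\begin{lemm}\label{lem:cover}
For $N\ge2$, $\tau\ge1$ and $0<\delta\le1$, the set $\calK_N(1,\tau)$ has a
$\delta$-cover in $\|\cdot\|_\infty$ of size $\exp(O(\tau\delta^{-2}\ln N))$.
\end{lemm}

\begin{proof}
Fix $X$ in the set and run the algorithm of Theorem~\ref{thm:MHT} with horizon
$T'=\lceil175^2\tau/\delta^2\rceil$. While $\|X_t-X\|_\infty>\delta$, supply a
loss $L_t=\pm(e_ie_j^\T+e_je_i^\T)/2$ with $L_t\bullet(X_t-X)>\delta$. This
cannot continue for $T'$ rounds. Hence some $X_t$ is within $\delta$ of $X$. It
is determined by fewer than $T'$ losses, each with at most $2N^2$ possible
values.
\end{proof}

With these covers every dyadic scale contributes at least $\sqrt{\tau T}$ to
Dudley's entropy integral. The relevant scales are logarithmic in number, so
this route loses at least a logarithm.

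\section{Main results}

We first give the lower bound. We then develop a method for summing over
scales, and apply it to $\calM_{n,m}$ and to $\calK_N(\beta,\tau)$.

\subsection{The lower bound}

The loss $|x|$ lets the adversary fix the relative sign of two blocks of a user
vector while leaving their common sign free. The merged block can then be used
again with its full norm. The number of such merging stages is limited by the
supply of items.

\begin{lemm}\label{lem:lower}
Let $q\ge1$ be an integer with $m\ge4^{2^q}$ and $T\ge nq2^q$. There is a
random sequence of pairs and of losses in $\{0,\pm G|x|\}$, generated
independently of the algorithm, on which every algorithm has expected
cumulative loss $0$, while
\[
 \E\min_{W\in\calM_{n,m}}\sum_t\ell_t(W_{z_t})\le-\frac G4\sqrt{nTq}.
\]
\end{lemm}

\begin{proof}
For $0\le l\le q$, divide $\{1,\dots,2^q\}$ into consecutive \emph{blocks} of
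length $2^l$. Create one item for each unit vector in $\R^{2^q}$ that has
entries $\pm|J|^{-1/2}$ on a block $J$ of length at least $2$ and vanishes
elsewhere. This takes at most $2^q2^{2^q}\le m$ items. The other items get the
zero vector. Put
\[
 T_l=\Bigl\lfloor\frac{2^{l-q}T}{nq}\Bigr\rfloor\ge\frac{2^{l-q}T}{2nq}
 \qquad(1\le l\le q).
\]

The adversary treats the users one after another. For the current user it
builds a sign vector $\chi_J\in\{\pm1\}^J$ for every block, in order of
increasing length. For singletons, $\chi_J=1$. If $J$ has length $2^l$ and
halves $J',J''$, the adversary presents the item
\[
 v_J=2^{-l/2}(\chi_{J'},\chi_{J''})
\]
for $T_l$ rounds, with losses $-G\eps_t|x|$ and fresh uniform signs $\eps_t$.
Let $S_J$ be the sum of these signs. It then sets
\[
 \chi_J=\begin{cases}(\chi_{J'},\chi_{J''})&\text{if }S_J\ge0,\\
 (\chi_{J'},-\chi_{J''})&\text{if }S_J<0.\end{cases}
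\]
Altogether this takes $n\sum_l2^{q-l}T_l\le T$ rounds, and the remaining rounds
have zero loss. Each sign is independent of the prediction in its round, so the
algorithm has expected loss $0$.

Give the user the unit vector $u=2^{-q/2}\chi_{\{1,\dots,2^q\}}$. Its
restriction to any block $J$ is $\pm2^{-q/2}\chi_J$. If $|J|=2^l$, then
$|\ip u{v_J}|$ equals $2^{(l-q)/2}$ when $S_J\ge0$ and equals $0$ otherwise.
Khintchine's inequality~\cite{Sza} gives
$\E\max\{S_J,0\}=\frac12\E|S_J|\ge\sqrt{T_l/8}$. The expected loss of $u$ on
the rounds of $J$ is therefore at most
\[
 -G\,2^{(l-q)/2}\sqrt{T_l/8}\le-\frac G4\,2^{l-q}\sqrt{\frac T{nq}}.
\]
Sum over the $2^{q-l}$ blocks of this length, the $q$ lengths and the $n$
users.
\end{proof}

\begin{theo}\label{thm:lower}
If $m\ge16$ and $T\ge4n$, then
\[
 \Val(T,\calM_{n,m})\gtrsim G\sqrt{nT\min\{\ln\ln m,\ \ln(T/n)\}}.
\]
If $32\le\tau/\beta\le N$ and $T\ge(\tau/\beta)\ln(\tau/\beta)$, then
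\[
 \Val(T,\calK_N(\beta,\tau))\gtrsim G\sqrt{\beta\tau T\ln\ln(\tau/\beta)}.
\]
\end{theo}

\begin{proof}
Apply Lemma~\ref{lem:lower} with
$q=\lfloor\min\{\log_2\log_4m,\ \log_4(T/n)\}\rfloor$. For the second claim,
take $n=m=\lfloor\tau/(2\beta)\rfloor$ and play on an off-diagonal block. That
block realizes all of $\beta\calM_{n,m}$, and the losses are positively
homogeneous.
\end{proof}

The same bounds hold for the clipped absolute error of the introduction. For
$y=(1+\eps)/2$ and $|x|\le1$ we have
$|\max\{x,0\}-y|=y-\eps\max\{x,0\}$. Since
$\max\{x,0\}+\max\{-x,0\}=|x|$, one of $W$ and $-W$ retains half the advantage
in Lemma~\ref{lem:lower}.

The lemma also applies to online max-cut, whose decision space is the convex
hull of the cut matrices on $2n$ nodes. By Grothendieck's inequality, its
off-diagonal blocks include $\frac12\calM_{n,n}$ (see~\cite{SS}). With
Lipschitz losses and $T\ge4n\ln n$, its regret is thus
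$\Omega(G\sqrt{nT\ln\ln n})$.

\subsection{A general method for upper bounds}

From now on all matrices in $\calW$ have entries in $[-1,1]$. We replace the
nets in a chaining argument by online predictors. Each predictor receives a
message about $W$ in advance, and sees noisy values of the past entries.

\begin{defi}
A \emph{coded predictor} with noise level $\sigma>0$ consists of a prior
distribution $\pi$ on messages, a distribution $\mu_{W,z}$ on messages for each
matrix $W$ and path $z$, and real functions
$p_t=p_t(a;z_1,\dots,z_t;y_1,\dots,y_{t-1})$. Its cost is
\[
 \cost(W,z)=\sigma\,\KL(\mu_{W,z}\|\pi)
   +\frac1\sigma\,\E\sum_{t=1}^T(p_t-W_{z_t})^2,
\]
where $a\sim\mu_{W,z}$ and $y=W[z]+\sigma\xi$ for an independent standard
Gaussian vector $\xi$.
\end{defi}

Given $\eta\in(0,1]$, we set
\[
 K=\lfloor\log_2\eta^{-2}\rfloor,\qquad \sigma_k=2^{-k}/\eta,\qquad
 \lambda_k=\sigma_k/\eta\qquad(0\le k\le K).
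\]
Thus $\lambda_k\ge1$ and $\sigma_K<2\eta$. We call $k$ the \emph{level}. The
next lemma is a sequential form of chaining with relative
entropy~\cite{AB,AAV}. Rate--distortion and Gaussian-channel descriptions of
chaining in the non-sequential setting appear in~\cite{Liu,Zad}.

\begin{lemm}[Main lemma]\label{lem:chain}
Fix a tree. For $1\le k\le K$ take a coded predictor with noise level
$\sigma_k$ and cost $\cost_k$. Then
\[
 \E\max_{W\in\calW}\sum_t\eps_t\ell_t(W_{z_t})
 \lesssim\eta T+\sup_{W,z}\sum_{k=1}^K\cost_k(W,z),
\]
where $z$ ranges over the paths of the tree.
\end{lemm}

\begin{proof}
At level $0$ use the zero predictor with an empty message. Its cost is at most
$\eta T$. Let $W$ be a maximizer, chosen as a function of the signs. Given the
signs, generate the message $a^k$ and the observations $y^k$ of each level as
in the definition, independently over $k$. Call the joint law $\mathbb P$. Let
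$p^k_t$ be the predictions and put $c_k=\E\,\cost_k(W,z)$.

Define a second law $\mathbb Q$ as follows. The signs, the messages
$a^k\sim\pi_k$ and standard Gaussian vectors $\xi^k$ are all independent, and
recursively $y^k_t=p^k_t+\sigma_k\xi^k_t$. The signs have the same law under
$\mathbb P$ and $\mathbb Q$. By the chain rule, level $k$ contributes
\[
 \E\,\KL(\mu^k_{W,z}\|\pi_k)+\frac1{2\sigma_k^2}\E\sum_t(p^k_t-W_{z_t})^2
 \le\frac{c_k}{\sigma_k}
\]
to $\KL(\mathbb P\|\mathbb Q)$.

Fix $k\ge1$ and put $\Delta_t=\ell_t(p^k_t)-\ell_t(p^{k-1}_t)$. Under
$\mathbb Q$, once the messages and the Gaussian vectors are fixed, $\Delta_t$
depends only on $\eps_1,\dots,\eps_{t-1}$. Hence
\[
 \E_{\mathbb Q}\exp\Bigl(\frac1{\sigma_k}\sum_t\eps_t\Delta_t
   -\frac1{2\sigma_k^2}\sum_t\Delta_t^2\Bigr)\le1.
\]
Apply $\E_{\mathbb P}Z\le\KL(\mathbb P\|\mathbb Q)+\ln\E_{\mathbb Q}e^Z$ to the
marginals on the signs and the levels $k-1,k$. Since
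$\Delta_t^2\le2(p^k_t-W_{z_t})^2+2(p^{k-1}_t-W_{z_t})^2$, we get
\[
 \E\sum_t\eps_t\Delta_t\le c_{k-1}+c_k+\frac1{2\sigma_k}\E\sum_t\Delta_t^2
 \le3(c_{k-1}+c_k).
\]
Finally, $\E\sum_t\eps_t\ell_t(0)=0$ and
$\E\sum_t|W_{z_t}-p^K_t|\le(\sigma_KT+c_K)/2$. Summing over $k$ proves the
lemma.
\end{proof}

Our predictors use online ridge regression (see, e.g.,~\cite{AW}). The effect
of the noise on them is measured by
\[
 \Psi_k(\Phi)=\sum_a\min\bigl\{s_a(\Phi)^4/\lambda_k,\
   \sqrt{\lambda_k}\,s_a(\Phi)\bigr\}.
\]
A singular value $s$ contributes mainly at the levels with
$\lambda_k\approx s^2$. The next two lemmas are proved in the appendix.

\begin{lemm}\label{lem:ridge}
Suppose that a message determines a matrix $C$ and, for each pair $(i,j)$, a
vector $\varphi(i,j)$ of squared norm at most $8$. Let $\Phi$ have rows
$\varphi(z_1),\dots,\varphi(z_T)$. There are prediction functions with noise
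level $\sigma_k$ such that
\[
 \cost_k(W,z)\lesssim\frac{2^{-k}}\eta\KL(\mu_{W,z}\|\pi)
 +\E\Bigl[\eta2^k\|r\|^2+\frac{\|\theta\|^2}\eta+\eta\Psi_k(\Phi)\Bigr]
\]
whenever $W[z]=C[z]+\Phi\theta+r$. Here $\theta$ and $r$ may depend on $W$, $z$
and the message.
\end{lemm}

\begin{lemm}\label{lem:psi}
Let $\Phi$ and $\Phi'$ have $T$ rows. Then
\begin{enumerate}
\item[(a)] $\sum_k\Psi_k(\Phi)\le6\nFr\Phi^2$;
\item[(b)] $\Psi_k(\Phi+\Phi')\lesssim\Psi_k(\Phi)+\Psi_k(\Phi')$, if the sum
is defined;
\item[(c)] $\Psi_k(\Phi)\lesssim\Psi_k(\Phi')
 +\nFr{\Phi\Phi^\T-\Phi'\Phi'^\T}^2/\lambda_k$.
\end{enumerate}
\end{lemm}

We collect three facts needed in both applications. Let $M\ge16$ be the number
of columns of the matrices in $\calW$, and put
\[
 L=\lceil3\log_2M\rceil,\qquad w=\lceil3\log_2L\rceil .
\]
Then $2^L\ge M^3$, $2^w\ge L^3$, and $w$ has the order of $\ln\ln M$.

\medskip\noindent\textbf{Features.}
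For a matrix $V$ with rows $v_j$, let $\Phi(V)$ be the matrix with rows
$e_{i_t}\otimes v_{j_t}$. If $\theta$ lists the rows of a matrix $F$, then
$\Phi(V)\theta=(FV^\T)[z]$. We identify $\theta$ with $F$. The $(t,t')$ entry
of $\Phi(V)\Phi(V)^\T$ is $\ip{v_{j_t}}{v_{j_{t'}}}$ if $i_t=i_{t'}$, and $0$
otherwise. So if every index occurs at most $d$ times among the $i_t$,
Lemma~\ref{lem:psi}(c) gives
\begin{equation}\label{eq:gram}
 \Psi_k(\Phi(V))\lesssim\Psi_k(\Phi(V'))
   +Td\eta^2\,2^k\|VV^\T-V'V'^\T\|_\infty^2 .
\end{equation}

\medskip\noindent\textbf{Random projections~\cite{JL}.}
At level $k$, let $\Omega$ have $\nu=c_0L^32^k$ columns and independent
Gaussian entries of mean $0$ and variance $1/\nu$. Here $c_0$ is a large
absolute integer. For row vectors $u,v$ we have $\E\|u\Omega\|^2=\|u\|^2$ and
$\E(\ip{u\Omega}{v\Omega}-\ip uv)^2\le2\|u\|^2\|v\|^2/\nu$. If $V$ has $M$ rows
of norm at most $2$, then Bernstein's inequality and a union bound give
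\begin{equation}\label{eq:JL}
 \|V\Omega\Omega^\T V^\T-VV^\T\|_\infty\le2^{-k/2}/L
\end{equation}
with probability at least $3/4$.

\medskip\noindent\textbf{Fine levels.}
For $k>L$, the message is $W$ rounded entrywise to multiples of $2^{-k}$. The
prior is uniform, and we predict the rounded entry. If the matrices have $N_0$
entries, then
\begin{equation}\label{eq:fine}
 \sum_{k>L}\cost_k\lesssim\sum_{k>L}2^{-k}\Bigl(\frac{N_0k}\eta+\eta T\Bigr)
 \lesssim\frac{N_0}{M^2\eta}+\eta T .
\end{equation}

\subsection{The max-norm class}

At level $k$, the message describes the user vectors at the accuracy of level
$k-w$. What lies beyond level $k+w$ is ignored, and the part in between is
learned by ridge regression. Each portion of a user's squared norm is then
charged to only $2w$ levels. Approximation by points of minimum norm is
familiar from chaining on ellipsoids~\cite{Tal,vH}.

\begin{theo}[Main theorem]\label{thm:main}
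If $m\ge16$, $n\ge m\ln^5m$ and $T\ge4n$, then
\[
 \Val(T,\calM_{n,m})
 =\Theta\Bigl(G\sqrt{nT\min\{\ln\ln m,\ \ln(T/n)\}}\Bigr).
\]
\end{theo}

\begin{proof}
By Theorems~\ref{thm:lower} and~\ref{thm:RST}, it suffices to show
$\Rad(T,\calM_{n,m})\lesssim\sqrt{hnT}$, where $M=m$ and
$h=\min\{w,\ln(T/n)\}\ge1$. Put $\eta=\sqrt{hn/T}\le1$ and
$d=\lceil T/n\rceil$. Then $d\eta^2\le2h\lesssim L$.

Given a tree, replace a user by a fresh copy after every $d$ occurrences, and
number the copies in order of first use. The new indices depend only on past
signs, and each path uses at most $n+T/d\le2n$ copies. Duplicating rows
preserves the max-norm bound. We may therefore work with $\calM_{2n,m}$ and
assume that every row occurs at most $d$ times on every path.

Fix a path $z$ and a matrix $W=UV^\T$, with rows $u_i$ and $v_j$ of norm at
most $1$.

\medskip\noindent\emph{Approximations of the users.}
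For an integer $l$, let $u_i^l$ be the point of minimum norm in the polyhedron
\[
 \{u:\ |\ip{u-u_i}{v_j}|\le2^{-l/2}\text{ for all }j\}.
\]
Let $U^l$ have rows $u_i^l$. We have $\|u_i^l\|\le1$, and $U^l=0$ for $l\le0$.
The polyhedra shrink as $l$ grows, so $\ip{u_i^l}{u_i^{l'}-u_i^l}\ge0$ for
$l'\ge l$. Therefore
\[
 \nFr{U^{k+w}-U^{k-w}}^2\le b_k:=\nFr{U^{k+w}}^2-\nFr{U^{k-w}}^2 .
\]
The numbers $\nFr{U^l}^2$ are non-decreasing and lie in $[0,2n]$. Since
$K\le\log_2(T/n)$,
\begin{equation}\label{eq:budget}
 \sum_{k=1}^Kb_k\le2n\min\{2w,K\}\lesssim hn .
\end{equation}

These approximations have short descriptions. By the Karush--Kuhn--Tucker
conditions, $u_i^l=\sum_j\alpha_jv_j$ with
$\alpha_j\ip{u_i-u_i^l}{v_j}=|\alpha_j|2^{-l/2}$ for every $j$. Summing over
$j$ gives
\[
 \sum_j|\alpha_j|=2^{l/2}\ip{u_i-u_i^l}{u_i^l}\le2^{l/2}.
\]
So $u_i^l$ is the mean of a random vector with values in
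$\{0,\pm2^{l/2}v_1,\dots,\pm2^{l/2}v_m\}$. For $l\ge1$, the average of $L2^l$
independent copies has mean squared error at most $1/L$. This is Maurey's
argument~\cite{Pis}. Hence there is a matrix $A^l$ with
\[
 \nFr{U^l-A^lV}^2\le2n/L .
\]
Its rows have $\ell_1$-norm at most $2^{l/2}$, and it belongs to a set of size
$\exp(O(nL^22^l))$ that does not depend on $W$. For $l\le0$ take $A^l=0$.

\medskip\noindent\emph{The message at level $k\le L$.}
Put $A=A^{k-w}$, $U'=U^{k+w}$ and $F=U'-AV$. Then
$\nFr F^2\lesssim b_k+n/L$. By Markov's inequality we can fix an $\Omega$ that
satisfies \eqref{eq:JL} and also
\[
 \nFr{F\Omega}^2\lesssim\nFr F^2,\qquad
 \bigl\|(U'(I-\Omega\Omega^\T)V^\T)[z]\bigr\|^2\lesssim\frac T\nu,\qquad
 \sum_t\|u^{k+w}_{i_t}\Omega\|^2\lesssim T .
\]
The rows of $V\Omega$ lie in the ball of radius $2$ in $\R^\nu$. Round them to
a fixed $2^{-L}$-net of this ball, of size $\exp(O(\nu L))$, and call the
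result $\tilde V$. The message is $(A,\tilde V)$, with the uniform prior. Its
relative entropy is
\[
 O(nL^22^{k-w}+mL^42^k)=O(n2^k/L),
\]
where we used $n\ge m\ln^5m$.

\medskip\noindent\emph{The cost at level $k\le L$.}
Apply Lemma~\ref{lem:ridge} with
\[
 C=A\tilde V\tilde V^\T,\qquad\Phi=\Phi(\tilde V),\qquad
 \theta=U'\Omega-A\tilde V=F\Omega+A(V\Omega-\tilde V).
\]
The rows of $A(V\Omega-\tilde V)$ have norm at most $2^{-L/2}$, so
$\|\theta\|^2\lesssim b_k+n/L$. The residual $r$ consists of the entries along
$z$ of
\[
 W-U'\Omega\tilde V^\T=(W-U'V^\T)+U'(I-\Omega\Omega^\T)V^\T
   +U'\Omega(V\Omega-\tilde V)^\T .
\]
Thus $\|r\|^2\lesssim T(2^{-k-w}+1/\nu+4^{-L})\lesssim T2^{-k}/L$. Moreover
$\|\tilde V\tilde V^\T-VV^\T\|_\infty\lesssim2^{-k/2}/L$, so \eqref{eq:gram}
gives $\Psi_k(\Phi(\tilde V))\lesssim\Psi_k(\Phi(V))+T/L$. Altogether,
\[
 \cost_k(W,z)\lesssim\frac1L\Bigl(\frac n\eta+\eta T\Bigr)+\frac{b_k}\eta
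   +\eta\Psi_k(\Phi(V)).
\]

The matrix $\Phi(V)$ does not depend on $k$, and $\nFr{\Phi(V)}^2\le T$. By
Lemma~\ref{lem:psi}(a), \eqref{eq:budget} and \eqref{eq:fine}, the total cost
is $O(hn/\eta+\eta T)=O(\sqrt{hnT})$. Lemma~\ref{lem:chain} completes the
proof.
\end{proof}

\subsection{The semi-definite class}

For $\calK_N(1,\tau)$ neither side of the matrix is small enough to be
described in the message. We instead expand around a known factor $V$:
\[
 (V+F)(V+F)^\T=VV^\T+(FV^\T+VF^\T)+FF^\T .
\]
The middle term is learned by ridge regression. The last term is sent in the
message, at a cost proportional to $\nFr F^2$. This is done by the next lemma,
whose proof is in the appendix.

\begin{lemm}\label{lem:quad}
Let $\kappa>0$ and $\rho_1,\dots,\rho_N\ge1/\kappa$. There are a prior $\pi$
and a map from messages to $N\times N$ matrices $Q$ with the following
property. For every matrix $F$ whose rows satisfy $\|F_i\|^2\le\rho_i$, some
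message distribution $\mu$ satisfies
\[
 \KL(\mu\|\pi)\le\kappa\nFr F^2,\qquad
 \E(Q_{ij}-\ip{F_i}{F_j})^2\le\frac{5\max\{\rho_i,\rho_j\}}\kappa
 \quad(i\ne j).
\]
\end{lemm}

We also need a substitute for the approximations $U^l$. We obtain it by
minimizing a truncated von Neumann entropy. This controls the movement of the
square root outside a subspace of small dimension. In this subsection $M=N$.

\begin{lemm}\label{lem:path}
Let $\tau\ge1$. To each $X\in\calK_N(1,\tau)$ one can assign matrices
$Y_l\in I+\calK_N(1,\tau)$, $l\in\mathbb Z$, such that:
\begin{enumerate}
\item[(a)] $\|Y_l-I-X\|_\infty\le2\cdot2^{-l/2}$;
\item[(b)] as $X$ varies, $Y_l$ takes at most $\exp(O(\tau L2^l))$ values;
\item[(c)] if $P_l$ is the projection onto the eigenvectors of $Y_l$ with
eigenvalue above $L^5$, then
\[
 \sum_kb_k\lesssim w^2\tau,\qquad\text{where}\quad
 b_k=\nFr{(I-P_{k-w})(Y_{k+w}^{1/2}-Y_{k-w}^{1/2})}^2 .
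\]
\end{enumerate}
\end{lemm}

\begin{proof}
Let $f(x)=\int_1^x\ln\min\{u,4L^5\}\,du$ and $R(Y)=\Tr f(Y)$. The function $f$
is convex and continuously differentiable on $(0,\infty)$, and
$\nabla R(Y)=f'(Y)$. On $I+\calK_N(1,\tau)$ we have
$0\le R\le\tau\ln(4L^5)\lesssim w\tau$.

For $l\ge1$, choose $\hat X_l$ within $2^{-l/2}$ of $X$ in the corresponding
cover of Lemma~\ref{lem:cover}. Define
\[
 \mathcal C_l=\{Y\in I+\calK_N(1,\tau):\
   \|Y-I-\hat X_{l'}\|_\infty\le2^{-l'/2}\text{ for }1\le l'\le l\}.
\]
These sets are compact, convex and nested, and they contain $I+X$. Let $Y_l$
minimize $R$ on $\mathcal C_l$, with ties broken by a rule that depends only on
the set. For $l\le0$ this gives $Y_l=I$. Claim~(a) follows from the triangle
inequality. Claim~(b) holds because $Y_l$ is determined by
$\hat X_1,\dots,\hat X_l$.

For (c), put $D(b,a)=f(b)-f(a)-f'(a)(b-a)\ge0$. We claim that
\begin{equation}\label{eq:scalar}
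 D(b,a)\ge(\sqrt b-\sqrt a)^2\qquad(1\le a\le L^5,\ b\ge1).
\end{equation}
For $b\le4L^5$ we have $D(b,a)=b\ln(b/a)-b+a$, and \eqref{eq:scalar} follows
from $\ln(b/a)\ge2(1-\sqrt{a/b})$. For larger $b$, the derivative in $b$ of the
left side is at least $\ln4>1$, while that of the right side is below $1$.

Let $Y=Y_{k-w}$ and $Y'=Y_{k+w}$ have orthonormal eigenvectors $x_i$, $x'_j$
and eigenvalues $a_i$, $a'_j$. Since $Y'\in\mathcal C_{k-w}$, optimality of $Y$
gives $f'(Y)\bullet(Y'-Y)\ge0$. Hence
\begin{align*}
 R(Y')-R(Y)&\ge R(Y')-R(Y)-f'(Y)\bullet(Y'-Y)
   =\sum_{i,j}\ip{x_i}{x'_j}^2D(a'_j,a_i)\\
 &\ge\sum_{i:\,a_i\le L^5}\ \sum_j\ip{x_i}{x'_j}^2
   \Bigl(\sqrt{a'_j}-\sqrt{a_i}\Bigr)^2=b_k .
\end{align*}
The sum of the left side over $k$ is at most $2w$ times the range of $R$.
\end{proof}

\begin{theo}\label{thm:sdp}
For all $N\ge16$, $\beta,\tau>0$ and $T\ge1$,
\[
 \Val(T,\calK_N(\beta,\tau))\lesssim G\sqrt{\beta\tau T}\,(\ln\ln N)^2 .
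\]
\end{theo}

\begin{proof}
The class does not change if we lower $\beta$ to $\min\{\beta,\tau\}$ and
$\tau$ to $\min\{\tau,\beta N\}$. After scaling, assume $\beta=1\le\tau\le N$.
By Theorem~\ref{thm:RST} it suffices to bound $\Rad$.

Put $d=\lceil T/\tau\rceil$. Give each index $N$ copies for its occurrences as
a row and $N$ copies for its occurrences as a column. In the tree, move to the
next copy after $d$ uses. For a given path, extend $X$ to the copies by
repeating its rows and columns on the used copies and putting zeros elsewhere.
The extension is positive semi-definite and has the same entries along the
path. Its diagonal is at most $1$ and its trace is at most
$2(\tau+T/d)\le4\tau$.

Rename $2N^2$ as $N$ and $4\tau$ as $\tau$. We may now assume that on every
path $i_t\ne j_t$ and every index occurs at most $d$ times. We may also assume
$T\ge\tau$, since $\Rad\le T$. Put $\eta=\sqrt{\tau/T}$, so that
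$d\eta^2\le5$.

The levels $k>L$ cost $O(\sqrt{\tau T})$ in total, by \eqref{eq:fine}. For
$k\le w$, use Lemma~\ref{lem:quad} with $F=X^{1/2}$, $\rho_i=1$ and
$\kappa=2^k$, and predict $Q_{z_t}$. Each of these levels costs at most
$\tau/\eta+5\eta T=6\sqrt{\tau T}$. It remains to treat $w<k\le L$.

\medskip\noindent\emph{The message.}
Write $Y=Y_{k-w}$, $Y'=Y_{k+w}$ and $P=P_{k-w}$. The message has five parts.
The prior of each part may depend on the earlier parts, and the relative
entropies add by the chain rule.
\begin{enumerate}
\item The matrix $Y$, with a uniform prior. This costs $O(\tau L2^{k-w})$.

\item A random projection $\Omega$ with $N$ rows. Its prior is the Gaussian
law. It is drawn conditionally on \eqref{eq:JL} for the matrix $Y'^{1/2}$ and
on
\[
 \nFr{(I-P)(Y'^{1/2}-Y^{1/2})\Omega}^2\le4b_k .
\]
The conditioning event has probability at least $1/2$, so this costs at most
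$\ln2$. Put $B=Y'^{1/2}\Omega$. Its rows have norm at most $2$, and by
Lemma~\ref{lem:path}(a),
\begin{equation}\label{eq:B}
 \|BB^\T-I-X\|_\infty\le3\cdot2^{-k/2}/L .
\end{equation}

\item A matrix $Z$ with $\nFr{Z-PB}\le1/N$. The rank of $P$ is at most
$\tau/(L^5-1)$. So $PB$ lies in the ball of radius $2\sqrt N$ of a linear space
that is determined by $Y$ and has dimension $O(\tau2^k/L^2)$. We take $Z$ from
a net of this ball, with a uniform prior. This costs $O(\tau2^k/L)$.

Let $V$ be obtained from $(I-P)Y^{1/2}\Omega+Z$ by projecting each row onto the
ball of radius $2$. It is determined by the first three parts. Put $F=B-V$. The
projection does not increase the distance to the rows of $B$, so
\begin{equation}\label{eq:F}
 \nFr F^2\le(2\sqrt{b_k}+1/N)^2\lesssim b_k+\tau/L .
\end{equation}

\item The numbers $\rho_i=(1+\lfloor L\|F_i\|^2\rfloor)/L$. Encode them as a
list in which $i$ occurs $\lfloor L\|F_i\|^2\rfloor$ times. Give each list of
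length $s$ the prior probability $2^{-s-1}N^{-s}$. This costs
$O(1+L^2\nFr F^2)$.

\item The message of Lemma~\ref{lem:quad} for $F$, these $\rho_i$ and
$\kappa=2^k$. The lemma applies because $2^k\ge L^3$. This costs at most
$2^k\nFr F^2$ and yields a matrix $Q$.
\end{enumerate}
By \eqref{eq:F} and $2^k\ge L^3$, the total relative entropy is
$O(2^k(b_k+\tau/L))$.

\medskip\noindent\emph{The cost.}
Let $\Phi^*(V)$ be defined like $\Phi(V)$, with $i_t$ and $j_t$ exchanged.
Apply Lemma~\ref{lem:ridge} with
\[
 C=VV^\T+Q,\qquad\Phi=\Phi(V)+\Phi^*(V),\qquad\theta=F .
\]
The rows of $\Phi$ have squared norm at most $8$, since $i_t\ne j_t$. The
residual is $r=(X-BB^\T)[z]+(FF^\T-Q)[z]$. Only off-diagonal entries occur, and
$\rho_i\le\|F_i\|^2+1/L$. So \eqref{eq:B}, \eqref{eq:F} and
Lemma~\ref{lem:quad} give
\[
 2^k\,\E\|r\|^2\lesssim T/L+d\,b_k .
\]

Put $S=(I+X)^{1/2}$. We have $\Phi(V)=\Phi(B)-\Phi(F)$ and
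$\nFr{\Phi(F)}^2\le d\nFr F^2$. By Lemma~\ref{lem:psi}(a) and~(b), and then by
\eqref{eq:gram}, \eqref{eq:B} and \eqref{eq:F},
\[
 \Psi_k(\Phi(V))\lesssim\Psi_k(\Phi(B))+d\nFr F^2
 \lesssim\Psi_k(\Phi(S))+T/L+d\,b_k .
\]
The same holds for $\Phi^*$. Since $\eta d\le5/\eta$, we obtain
\[
 \cost_k(X,z)\lesssim\frac{\sqrt{\tau T}}L+\frac{b_k}\eta
   +\eta\Psi_k(\Phi(S))+\eta\Psi_k(\Phi^*(S)).
\]
Both $\Phi(S)$ and $\Phi^*(S)$ have squared Frobenius norm at most $2T$ and do
not depend on $k$. By Lemmas~\ref{lem:psi}(a) and~\ref{lem:path}(c), the total
cost is $O(w^2\sqrt{\tau T})$. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

The theorem covers every $(\beta,\tau)$-decomposable class in the sense
of~\cite{HKS}. The symmetrization of a member of such a class is $X_+-X_-$,
where $X_\pm\succeq0$ have diagonals at most $\beta$ and total trace at most
$\tau$. It is therefore a block of
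\[
 \begin{pmatrix}X_++X_-&X_+-X_-\\X_+-X_-&X_++X_-\end{pmatrix}\succeq0,
\]
which has diagonal at most $2\beta$ and trace at most $2\tau$.

\section{Conclusion}

The logarithm-free bound of Moridomi et al.\ depends on convexity. For
Lipschitz losses it must be multiplied by an unbounded factor, and this factor
is at most a power of $\ln\ln N$. For the max-norm ball with $n\ge m\ln^5m$ and
large $T$, the factor has exactly the order $\sqrt{\ln\ln m}$.

Three questions remain open: (i) whether the exponent $2$ in
Theorem~\ref{thm:sdp} can be lowered to $1/2$, (ii) whether $N$ can be replaced
there by $\tau/\beta$, and (iii) what regret is attainable in polynomial time.

\appendix
\section{Proofs of Lemmas \ref{lem:ridge}, \ref{lem:psi} and \ref{lem:quad}}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Fix the message and write $\lambda=\lambda_k$, $\sigma=\sigma_k$. Factor
\[
 \Sigma:=I+\Phi\Phi^\T/\lambda=\Gamma D\Gamma^\T,
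\]
with $\Gamma$ unit lower triangular and $D$ diagonal. Each $D_{tt}$ is a Schur
complement in a leading submatrix of $\Sigma$. Since $\Sigma\succeq I$ and
$\lambda\ge1$, we have $1\le D_{tt}\le\Sigma_{tt}\le9$.

The matrix $H=I-\Gamma^{-1}$ is strictly lower triangular. Its row $H_t$
depends only on the leading $t\times t$ submatrix of $\Sigma$, and hence only
on the message and $z_1,\dots,z_t$. So
\[
 p=C[z]+H(y-C[z])
\]
defines valid prediction functions. Put $g=W[z]-C[z]=\Phi\theta+r$. Then
$p-W[z]=-\Gamma^{-1}g+\sigma H\xi$, and
\[
 \E_\xi\|p-W[z]\|^2=\|\Gamma^{-1}g\|^2+\sigma^2\nFr H^2 .
\]

Let $J=(I,\ \Phi/\sqrt\lambda)$. Then $JJ^\T=\Sigma$, so $J^\T\Sigma^{-1}J$ is
an orthogonal projection. Also, $J$ maps $(r,\sqrt\lambda\,\theta)$ to $g$.
Hence
\[
 \|\Gamma^{-1}g\|^2\le9\,g^\T\Sigma^{-1}g\le9(\|r\|^2+\lambda\|\theta\|^2).
\]

Next, $\Tr(\Sigma^{-1})=\sum_t(1+\|H_t\|^2)/D_{tt}$ and
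$1/D_{tt}\ge1-\ln D_{tt}$. With $x_a=s_a(\Phi)^2/\lambda$, this gives
\[
 \frac{\nFr H^2}9\le\Tr(\Sigma^{-1})-T+\ln\det\Sigma
 =\sum_a\Bigl(\ln(1+x_a)-\frac{x_a}{1+x_a}\Bigr).
\]
Each summand is at most $\min\{x_a^2,\sqrt{x_a}\}$, so the sum is at most
$\Psi_k(\Phi)/\lambda$. Divide the squared error by $\sigma$, use
$\sigma=\eta\lambda=2^{-k}/\eta$, and average over the message.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Put $\omega_k(s)=\min\{s^4/\lambda_k,\sqrt{\lambda_k}\,s\}$. The levels with
$\lambda_k\ge s^2$ contribute at most $2s^2$ to $\sum_k\omega_k(s)$. The other
levels contribute at most $s^2/(1-2^{-1/2})\le4s^2$. This proves~(a).

The function $\omega_k$ is increasing and $\omega_k(2s)\le16\omega_k(s)$. So
$\omega_k(s+s')\le16(\omega_k(s)+\omega_k(s'))$. Claim~(b) now follows from
Weyl's inequality
\[
 s_{2a}(\Phi+\Phi')\le s_{2a-1}(\Phi+\Phi')\le s_a(\Phi)+s_a(\Phi').
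\]
For (c), put $\Delta=\Phi\Phi^\T-\Phi'\Phi'^\T$. Weyl's inequality for
$\Phi'\Phi'^\T+\Delta$ gives
$s_{2a-1}(\Phi)\le s_a(\Phi')+\sqrt{s_a(\Delta)}$. Argue as for (b), using
$\omega_k(\sqrt x)\le x^2/\lambda_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Put $n_i=\lceil\kappa\rho_i\rceil\le2\kappa\rho_i$. Take independent standard
Gaussian vectors $\gamma_a$ and standard Gaussian numbers $\zeta_{ia}$. The
message is the array
\[
 g_{ia}=\ip{F_i}{\gamma_a}+\sqrt{\rho_i}\,\zeta_{ia}
 \qquad(1\le i\le N,\ 1\le a\le n_i),
\]
and $\pi$ is its law for $F=0$. Condition on the $\gamma_a$ and use convexity
of relative entropy. This gives
\[
 \KL(\mu\|\pi)\le\sum_i\frac{n_i\|F_i\|^2}{2\rho_i}\le\kappa\nFr F^2 .
\]

Let $Q_{ij}$ be the average of $g_{ia}g_{ja}$ over $a\le\min\{n_i,n_j\}$. For
$i\ne j$, these products are independent and have mean $\ip{F_i}{F_j}$. Their
variance is
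\[
 (\|F_i\|^2+\rho_i)(\|F_j\|^2+\rho_j)+\ip{F_i}{F_j}^2\le5\rho_i\rho_j .
\]
Dividing by $\min\{n_i,n_j\}\ge\kappa\min\{\rho_i,\rho_j\}$ gives the claim.
\end{proof}

\end{document}
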